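# Shared priority levels bring fixed-priority scheduling within a constant factor of the best scheduler for weighted average worst-case response time

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper considers the minimization of the weighted average worst-case response time (WCRT) of $n$ independent sporadic tasks on one preemptive processor, with utilization $U\le1$ and no hard deadlines. We compare fixed-priority scheduling with the best scheduler of any kind, at the same processor speed. If tasks may share a priority level that is served in first-in first-out order, a polynomial-time algorithm comes within a factor $2e<5.44$ of the best scheduler. No fixed-priority method can guarantee a factor below $4.31$. For token-bucket arrivals the best factor is exactly $e$. If priorities must be distinct, the worst-case factor is $\Theta(\log n)$. The analysis rests on a convex relaxation of the set of achievable WCRT vectors. We also show that shared levels guarantee a WCRT of at most $\Delta$ periods to every task whenever $U\le1-e^{-\Delta}$. The corresponding rate-monotonic bound is $1-\Theta(1/\Delta)$.

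**Keywords** Average worst-case response time · Priority assignment · Shared priority levels · Approximation algorithm · Utilization bound

## 1 Introduction

The quality of a real-time design often depends on the values of its worst-case response times (WCRTs). Control costs and end-to-end latencies, for example, are commonly modeled as linear functions of them. For this reason Zhao and Zeng (2019) optimize fixed priorities for a weighted sum of WCRTs, subject to deadlines no larger than periods. They solve the case of equal weights exactly. For general weights they propose the Scaled-WCET Monotonic heuristic and prove it optimal in a special case.

Such an optimization compares one priority order with another. A designer who wants short response times also needs to know how much is lost by using fixed priorities at all, and whether a design close to the true limit of the processor can be found efficiently.

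Existing results do not settle this. Speedup factors say how much faster the processor must be to match earliest deadline first (EDF) scheduling, but near full utilization a small change in speed can change a WCRT by a large factor. Moreover, the WCRT under a given priority order is NP-hard to approximate within any constant (Eisenbrand and Rothvoß 2008).

We show that the answer depends on the usual convention that priorities are distinct. With that convention the loss is unbounded. If tasks may share a level served in first-in first-out (FIFO) order, as POSIX `SCHED_FIFO` permits, the loss is a constant. Table 1 summarizes the results, where $\Lambda=1/(1-U)$.

**Table 1** Worst-case loss of fixed priorities against any scheduler, for sporadic tasks on one preemptive processor without hard deadlines

| Quantity compared | Distinct priorities | Shared levels |
|---|---|---|
| Weighted average WCRT | $\Theta(\log n)$ in $n$, $\Theta(\log\Lambda)$ in $\Lambda$ | between $4.31$ and $2e$ |
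| WCRT of each task | $\Theta(\Lambda)$ | $\Theta(\log\Lambda)$ |

Our contributions in this setting are as follows.

- We derive convex inequalities that the WCRTs of every scheduler satisfy, and show how to round any solution to priority levels.
- We give a polynomial-time algorithm whose weighted average WCRT is within $2e$ of that of any scheduler, for all $U\le1$ (Theorem 5). It never computes an exact WCRT.
- We prove the remaining entries of Table 1, and the tight factor $e$ for token-bucket arrivals.
- We prove the utilization bound $1-e^{-\Delta}$ for deadlines of $\Delta$ periods. For $\Delta=3$ it is 95.0%, against 86.3% for rate-monotonic scheduling (Lehoczky 1990).

Unlike Zhao and Zeng, we impose no hard deadlines in the main theorem, so a WCRT may exceed the period. Example 2 shows that no constant factor is possible if deadlines must be kept exactly. Theorem 8 bounds how far they need to be relaxed.

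Section 2 gives the model, Sect. 3 the relaxation, and Sect. 4 the algorithm. Section 5 studies distinct priorities, and Sect. 6 other objectives and models. Section 7 proves the lower bounds for shared levels. Section 8 discusses related work, and Sect. 9 concludes.

## 2 System model and notations

A system $\Gamma=\{\tau_1,\dots,\tau_n\}$ of independent sporadic tasks runs on one processor. Scheduling is preemptive unless stated otherwise. Task $\tau_i$ has a worst-case execution time (WCET) $C_i$, a minimum inter-arrival time (period) $T_i$, a utilization $U_i=C_i/T_i$ and a weight $\beta_i$. All are positive, and they are rational whenever running time is discussed.

For $S\subseteq\Gamma$, we write $C(S)$, $U(S)$ and $\beta(S)$ for the sums over $S$. We assume $U=U(\Gamma)\le1$ and put $\Lambda=1/(1-U)$, which may be infinite. The WCRT of $\tau_i$ is $R_i$, and $z_+=\max\{z,0\}$.

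**Definition 1** A vector $\mathbf d=(d_1,\dots,d_n)$ of *virtual deadlines* is *achievable* if some scheduler guarantees $R_i\le d_i$ for all $i$.

By Baruah et al. (1990), $\mathbf d$ is achievable if and only if

$$\operatorname{dbf}(t):=\sum_i C_i\left(\left\lfloor\frac{t-d_i}{T_i}\right\rfloor+1\right)_+\le t\qquad\forall t\ge0,\tag{1}$$

and in that case EDF achieves it. Our benchmark is

$$\mathrm{OPT}=\inf\Big\{\sum_i\beta_id_i:\ \mathbf d\text{ is achievable}\Big\}.$$

**Definition 2** A *level assignment* is a chain $\emptyset=H_0\subsetneq H_1\subsetneq\dots\subsetneq H_L=\Gamma$. Level $k$ is the set $K_k=H_k\setminus H_{k-1}$, and level 1 has the highest priority. Jobs of the same level are served in order of release.

Simultaneous releases within a level may be queued in any order, and $R_i$ covers all such orders. A distinct priority order is the case where every level has one task.

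We use the following standard bound (Cruz 1991; Le Boudec and Thiran 2001).

**Lemma 1** *Every task $\tau_i\in K_k$ satisfies $R_i\le C(H_k)/(1-U(H_{k-1}))$.*

*Proof* Consider a job of $\tau_i$ released at $r$ and finished at $f$. Let $t_0\le r$ be the last instant at which no earlier job of $H_k$ is pending. Throughout $[t_0,f)$, the processor runs jobs of $H_{k-1}$ released in $[t_0,f)$ or jobs of $K_k$ released in $[t_0,r]$. Task $\tau_j$ releases at most $C_j+U_j\ell$ work in a closed interval of length $\ell$. Hence

$$f-t_0\le C(H_k)+U(H_{k-1})(f-t_0)+U(K_k)(r-t_0).$$

Rearranging gives $(1-U(H_{k-1}))(f-r)\le C(H_k)-(1-U(H_k))(r-t_0)\le C(H_k)$. □

Thus $\sum_i\beta_iR_i$ is at most

$$V=\sum_{k=1}^{L}\frac{\beta(K_k)\,C(H_k)}{1-U(H_{k-1})}.\tag{2}$$

**Example 1** Let $(C_1,T_1)=(2,4)$ and $(C_2,T_2)=(3,6)$, released periodically from time 0. If $\tau_1$ has the higher priority, the first job of $\tau_2$ has response time 7. In the opposite order, the second job of $\tau_1$ has response time 6. On a shared level, both WCRTs are at most 5.

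**Example 2** For $M\ge4$, take three tasks with $(C_i,T_i)=(M,2M),(M,3M),(1,6M)$ and weights $1,1,M$. Impose the hard deadlines $R_i\le T_i$, which the rate-monotonic order meets. The vector $(2M,3M,1)$ satisfies (1), respects these deadlines, and has cost $6M$.

With fixed priorities, $R_3\le M$ requires $\tau_3$ to be alone on the top level. Then $R_2\ge3M+1$ if $\tau_1$ is above $\tau_2$, and $R_1\ge2M+1$ otherwise. So every level assignment that meets the deadlines costs more than $M^2$.

## 3 The concept of relaxed deadline assignment

The region (1) is not convex, and testing membership in it is strongly coNP-hard (Ekberg and Yi 2015). We obtain a convex outer bound by integrating (1) over time.

**Definition 3** A vector $\mathbf d\ge0$ is a *relaxed deadline assignment (RDA)* if

$$\sum_i\Big[C_i\,(t-d_i)_++U_i\,(t-d_i)_+^2\Big]\le t^2\qquad\forall t\ge0.\tag{3}$$

The RDAs form a closed convex set. Taking $t$ small shows that every $d_i$ is positive.

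**Lemma 2** *Every achievable vector is an RDA.*

*Proof* Write $\lfloor s/T\rfloor+1=s/T+(1-\{s/T\})$, where $\{\cdot\}$ is the fractional part. The second term decreases within each period and has mean $1/2$. Its integral over $[0,\ell]$ is therefore at least $\ell/2$. This gives

$$\int_0^t\operatorname{dbf}(s)\,ds\ \ge\ \frac12\sum_i\Big[C_i(t-d_i)_++U_i(t-d_i)_+^2\Big].$$

By (1), the left side is at most $t^2/2$. □

For an RDA $\mathbf d$, let $H(t)=\{\tau_i:d_i\le t\}$ and define

$$\sigma(t)=C(H(t)),\quad \delta(t)=1-U(H(t)),\quad W(t)=\beta(\Gamma\setminus H(t)),\quad x(t)=\int_0^t\delta(s)\,ds.$$

Here $x(t)$ is the spare capacity accumulated up to $t$. It is concave, and equals $t-\sum_iU_i(t-d_i)_+$. In this notation, $\sum_i\beta_id_i=\int_0^\infty W(t)\,dt$, and (3) becomes

$$\int_0^t\sigma(s)\,ds\le2\int_0^tx(s)\,ds\qquad\forall t\ge0.\tag{4}$$

We now round an RDA. The idea is to open a new level each time $x$ grows by a factor $e$.

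**Lemma 3** *For every RDA $\mathbf d$, some level assignment made of sets of the form $H(t)$ has $V\le2e\sum_i\beta_id_i$.*

*Proof* Suppose first that $U<1$, so that $x$ is an increasing bijection of $[0,\infty)$. Define

$$g(t)=\min_{0\le s\le t}\frac{W(s)}{\delta(s)},\qquad G(z)=g(x^{-1}(z)).$$

Let $p(t)$ be the least $s$ that attains the minimum. It exists because $W/\delta$ is a right-continuous step function. The functions $g$ and $G$ are non-increasing, and $p$ is non-decreasing.

Draw $\xi$ uniformly from $[0,1)$. For $k\in\mathbb Z$, put

$$t_k=x^{-1}(e^{k+\xi}),\qquad H_k=H(p(t_k)).$$

These sets are nested. If $t_k<\min_id_i$, then $H_k=\emptyset$. If $t_k\ge\max_id_i$, then $g(t_k)=0$ and $H_k=\Gamma$. After removing repetitions, the sets form a level assignment.

We have $\beta(H_k\setminus H_{k-1})\le W(p(t_{k-1}))$ and $C(H_k)\le\sigma(t_k)$. Hence $V\le\sum_kg(t_{k-1})\sigma(t_k)$. Taking the expectation and substituting $z=x(t)$ gives

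$$\mathbb E[V]\le\int_0^\infty G(z/e)\,\sigma(x^{-1}(z))\,\frac{dz}{z}=\int_0^\infty\psi(t)\sigma(t)\,dt,\qquad\psi(t)=\frac{G(x(t)/e)\,\delta(t)}{x(t)}.$$

The function $\psi$ is non-negative and non-increasing, and it vanishes for large $t$. So for each $v>0$, the set $\{t>0:\psi(t)>v\}$ is a bounded interval starting at 0. Applying (4) on these intervals and integrating over $v$ yields $\int\psi\sigma\le2\int\psi x$. Therefore

$$\mathbb E[V]\le2\int_0^\infty G(z/e)\,dz=2e\int_0^\infty g(t)\delta(t)\,dt\le2e\int_0^\infty W(t)\,dt=2e\sum_i\beta_id_i.\tag{5}$$

Some value of $\xi$ meets this bound.

If $U=1$, multiply every $U_i$ by $1-\varepsilon$, which preserves (3). There are finitely many chains, so one chain works for a sequence $\varepsilon\to0$. Its value $V$ is continuous at $\varepsilon=0$, since every $H_{k-1}$ in (2) is a proper subset of $\Gamma$. □

## 4 Minimizing weighted average WCRT

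One could minimize $\sum_i\beta_id_i$ over the RDAs and then apply Lemma 3. It turns out that the convex program need not be solved, because the sets $H(t)$ of one of its optimal solutions belong to a small explicit family.

Zhao and Zeng (2019) order tasks by the scaled WCET $\tilde C_i=C_i/\beta_i$. We add a second coordinate, the *scaled utilization* $\tilde U_i=U_i/\beta_i$.

**Definition 4** A *threshold set* is a set of the form $\{\tau_i:\mu\tilde C_i+\lambda\tilde U_i<1\}$ with $\mu,\lambda\ge0$.

To list these sets, sort the tasks by $(1-\lambda)\tilde C_i+\lambda\tilde U_i$, breaking ties by index, and let $\lambda$ move from 0 to 1. Each pair of tasks changes order at most once. The sweep therefore consists of at most $\binom n2$ swaps of adjacent tasks, and each swap creates one new prefix.

Let $\mathcal F$ be the family of all prefixes that appear. It has at most $n+1+\binom n2$ members, and it contains $\emptyset$, $\Gamma$ and every threshold set. Algorithm 1 finds the chain in $\mathcal F$ that minimizes (2).

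**Algorithm 1** Level assignment for weighted average WCRT

```
1: function AssignLevels(Task set Γ, weights β)
2:   build the family F; set cost(∅) = 0
3:   for each nonempty S in F, in order of increasing size do
4:     cost(S) = minimum, over proper subsets P of S in F, of
                   cost(P) + β(S \ P) · C(S) / (1 − U(P))
5:     pred(S) = a set P that attains the minimum
6:   end for
7:   return the chain obtained by following pred from Γ
8: end function
```

The set of RDAs is nonempty, since Lemma 1 with a single level shows that $d_i=C(\Gamma)$ is achievable. As the weights are positive, the RDAs that minimize $\sum_i\beta_id_i$ form a nonempty compact set.

**Lemma 4** *Among the RDAs that minimize $\sum_i\beta_id_i$, let $\mathbf d$ minimize $\sum_i\beta_id_i^2$. Then every $H(t)$ is a threshold set.*

*Proof* Both $\emptyset$ and $\Gamma$ are threshold sets, so let $H=H(t)$ be neither. Choose $\theta$ with $d_i<\theta<d_j$ for all $\tau_i\in H$ and $\tau_j\notin H$. Put $P_i=(\tilde C_i,\tilde U_i)$ and

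$$\mathcal A=\operatorname{conv}\{P_i:\tau_i\in H\},\qquad\mathcal B=\operatorname{conv}\{P_j:\tau_j\notin H\}+\mathbb R_{\ge0}^2.$$

Suppose that $\mathcal A$ and $\mathcal B$ intersect. Then there are probability vectors $a$ on $H$ and $b$ on $\Gamma\setminus H$ such that, in both coordinates,

$$\sum_ia_iP_i\ge\sum_jb_jP_j.\tag{6}$$

Increase each $d_i$ in $H$ by $\varepsilon a_i/\beta_i$, and decrease each $d_j$ outside $H$ by $\varepsilon b_j/\beta_j$. Take $\varepsilon>0$ so small that no virtual deadline crosses $\theta$. We check (3) at an arbitrary time $s$.

*Case 1* $s\le\theta$. The terms outside $H$ remain zero, and the terms in $H$ do not increase.

*Case 2* $s>\theta$. For a task in $H$, the argument $s-d_i$ stays above $s-\theta$. Its term therefore falls by at least $\varepsilon a_i(\tilde C_i+2\tilde U_i(s-\theta))$. For a task outside $H$, the argument stays below $s-\theta$. Its term rises by at most $\varepsilon b_j(\tilde C_j+2\tilde U_j(s-\theta))$. By (6), the total does not increase.

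The new vector is thus an RDA with the same value of $\sum_i\beta_id_i$. However, $\sum_i\beta_id_i^2$ changes by $2\varepsilon(\sum_ia_id_i-\sum_jb_jd_j)+O(\varepsilon^2)$, which is negative for small $\varepsilon$. This contradicts the choice of $\mathbf d$.

Hence the compact convex set $\mathcal A$ is disjoint from the closed convex set $\mathcal B$. So there are $(\mu,\lambda)$ and $c$ such that $(\mu,\lambda)\cdot P<c$ on $\mathcal A$ and $(\mu,\lambda)\cdot P\ge c$ on $\mathcal B$. Since $\mathcal B$ is closed under increasing either coordinate, $\mu,\lambda\ge0$. It follows that $c>0$, and dividing by $c$ completes the proof. □

**Theorem 5** *For every sporadic system with $U\le1$, Algorithm 1 uses $O(n^5)$ arithmetic operations and returns a level assignment with*

$$\mathrm{OPT}\le\sum_i\beta_iR_i\le V\le2e\cdot\mathrm{OPT}.$$

*Proof* Let $\mathbf d$ be the RDA of Lemma 4. By Lemma 2, $\sum_i\beta_id_i\le\mathrm{OPT}$. By Lemmas 3 and 4, some chain in $\mathcal F$ has $V\le2e\cdot\mathrm{OPT}$. The algorithm returns a chain in $\mathcal F$ of least $V$. The other two inequalities follow from Lemma 1 and the definition of $\mathrm{OPT}$. The algorithm examines $O(n^4)$ pairs $(P,S)$, each with $O(n)$ operations. □

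**Remark 1** The algorithm is in particular a $2e$-approximation for the best level assignment under exact WCRT analysis. The bounds of Lemma 1 form an achievable vector, so it is also a $2e$-approximation for choosing EDF deadlines of least weighted sum.

**Example 3** Take two tasks of unit weight with $(C_1,U_1)=(1,1-2/M)$ and $(C_2,U_2)=(2,1/M)$, where $M>4$. Ordering by scaled WCET puts $\tau_1$ first and gives $R_2\ge M$. Since $\tilde U_2<\tilde U_1$, the set $\{\tau_2\}$ is a threshold set. Algorithm 1 puts it first and obtains $V=2+3/(1-1/M)<6$.

## 5 The cost of distinct priorities

We now show that requiring distinct priorities costs a logarithmic factor, and no more.

**Theorem 6** *For every sporadic system with $U\le1$, one can find in polynomial time a distinct priority order with*

$$\sum_i\beta_iR_i\le2e\cdot\min\{1+\ln\Lambda,\ 3+\ln(2n)\}\cdot\mathrm{OPT}.$$

*Also, for every achievable $\mathbf d$, ordering the tasks by $d_i$ gives $R_i\le\Lambda d_i$ for all $i$.*

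*Proof* The second claim follows from Lemma 1, because $C(H(d_i))\le\operatorname{dbf}(d_i)\le d_i$.

For the first claim, we split each level $K=K_k$ returned by Algorithm 1. Let $\delta=1-U(H_{k-1})$, $u_i=U_i/\delta$ and $u_0=(1-U(H_k))/\delta$. Number the tasks of $K$ from the lowest priority upward, and put $s_i=u_0+\dots+u_i$. Then $s_{|K|}=1$, and Lemma 1 gives $R_i\le C(H_k)/(\delta s_i)$. It remains to compare $\sum_i\beta_i/s_i$ with $\beta(K)$.

Suppose $u_0>0$, and number the tasks so that $\beta_i/u_i$ is non-decreasing. Let $h(s)=\beta_i/u_i$ on $(s_{i-1},s_i]$. Since $h$ is non-decreasing and $1/s$ is decreasing, Chebyshev's integral inequality gives

$$\sum_i\frac{\beta_i}{s_i}\le\int_{u_0}^1\frac{h(s)}s\,ds\le\beta(K)\,\frac{\ln(1/u_0)}{1-u_0}\le\beta(K)\Big(1+\ln\frac1{u_0}\Big).\tag{7}$$

As $u_0\ge1/\Lambda$, this proves the bound in terms of $\Lambda$. It also proves the bound in terms of $n$ when $u_0\ge1/(2n)$.

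Now let $u_0<1/(2n)$. Some task must have $u_i\ge1/(2n)$. Hence $u_0$ and the values $u_i<1/(2n)$ sum to less than $1/2$, and the remaining $u_i$ sum to more than $1/2$. One of these remaining tasks has $\beta_i/u_i\le2\beta(K)$. Place it lowest, where it contributes at most $2\beta(K)$. Then apply (7) to the other tasks, with $u_0+u_i\ge1/(2n)$ in place of $u_0$. □

**Theorem 7** *For every even $m\ge2$, there is a system of $n=2m$ tasks with unit WCETs, unit weights and $\Lambda=n+2$ that has the following properties. A single shared level gives $R_i\le n$ for all $i$. Every distinct priority order has*

$$\sum_iR_i\ge\frac{n^2}{16}\ln\frac n4\qquad\text{and}\qquad\max_iR_i\ge\frac{\Lambda n}8.$$

*Proof* Take $m$ *fast* tasks of period $m+1$ and $m$ *slow* tasks of period $2m(m+1)$. Then $\Lambda=2(m+1)$, and Lemma 1 gives the claim for a single level.

Fix a distinct order. Suppose a task has $j$ fast tasks above it and $\ell$ slow tasks at or above it. Under synchronous periodic release, its first job finishes at a time $f\ge\ell+jf/(m+1)$. So its WCRT is at least $\ell(m+1)/(m+1-j)$. The lowest task has $\ell=m$ and $j\ge m-1$, which gives the bound on the maximum.

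Let $k$ be the number of fast tasks above the $(m/2)$-th highest slow task. Counting only that slow task and the tasks below it,

$$\sum_iR_i\ge\frac{m(m+1)}2\left(\frac{m/2}{m+1-k}+\sum_{j=k}^{m-1}\frac1{m+1-j}\right)\ge\frac{m^2}4\sum_{j=0}^{m-1}\frac1{m+1-j}\ge\frac{m^2}4\ln\frac m2.\qquad\square$$

## 6 Applicability to other objectives and models

### 6.1 Deadlines and end-to-end constraints

Deadlines and additive end-to-end latency bounds have the form $\sum_ia_iR_i\le b$ with $a_i\ge0$. Minimizing $\sum_i\beta_id_i$ over the RDAs that satisfy such constraints is a convex program. By Lemma 2, its value is a lower bound for every scheduler that meets the constraints. The next theorem rounds any of its solutions, losing a constant factor in the objective and a factor $O(\log\Lambda)$ in each constraint as $\Lambda$ grows.

**Theorem 8** *Let $U<1$, and let an RDA $\mathbf d$ be given. In $O(n^2)$ operations one can find a level assignment with*

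$$\sum_i\beta_iR_i\le32\sum_i\beta_id_i\qquad\text{and}\qquad R_i\le32\ln(2\Lambda)\,d_i\quad\forall i.$$

*Proof* By (4) and the concavity of $x$, we have $t\sigma(t)\le\int_0^{2t}\sigma\le2\int_0^{2t}x\le4t\,x(t)$. Thus $\sigma\le4x$.

For $k\in\mathbb Z$, let $s_k=x^{-1}(2^k)$. Since $x(t)\le t\le\Lambda x(t)$, we have $s_{k+1}/s_k\le2\Lambda$. Draw $t$ from $[s_k,s_{k+1})$ with density $2^{-k}\delta(t)$. Then

$$\mathbb E\Big[\frac{W(t)}{\delta(t)}\Big]=2^{-k}\int_{s_k}^{s_{k+1}}W,\qquad\mathbb E\Big[\frac1{t\,\delta(t)}\Big]\le2^{-k}\ln(2\Lambda).$$

A non-negative random variable exceeds twice its mean with probability less than $1/2$. So there is a point $t_k$ at which both quantities are at most twice their means.

Use the chain of sets $H(t_k)$. For the level $H(t_{k+1})\setminus H(t_k)$, the bound of Lemma 1 is at most

$$\frac{2^{k+4}}{\delta(t_k)}\le32\ln(2\Lambda)\,t_k,$$

and its tasks have $d_i>t_k$. The weight of this level is at most $W(t_k)$, so it contributes at most $32\int_{s_k}^{s_{k+1}}W$ to $V$. Summing over $k$ shows that the required chain exists.

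To find one, run Algorithm 1 on the at most $n+1$ sets $H(t)$, using prefix sums. Skip every pair $(P,S)$ whose bound in Lemma 1 violates the required bound on some $R_i$. □

When deadlines are proportional to periods, a simpler rule gives a much smaller constant.

**Theorem 9** *Let $U<1$. Index the tasks so that $T_1\le\dots\le T_n$, and put $M_i=T_i(1-U_1-\dots-U_{i-1})$. Scan the tasks in this order, and open a new, lower level at $\tau_i$ exactly when $M_i$ exceeds all earlier $M_j$. Then $R_i\le T_i\ln\Lambda$ for all $i$. In particular, the deadlines $\Delta T_i$ are met whenever $U\le1-e^{-\Delta}$.*

*Proof* Let $\delta_i=1-U_1-\dots-U_i$, and consider a level $\{\tau_a,\dots,\tau_b\}$. For every $i\le b$ we have $M_i\le M_a$, and so

$$C_i=M_i\,\frac{U_i}{\delta_{i-1}}\le M_a\ln\frac{\delta_{i-1}}{\delta_i}.$$

Summing gives $C_1+\dots+C_b\le M_a\ln\Lambda$. By Lemma 1, every WCRT on this level is at most $(M_a/\delta_{a-1})\ln\Lambda=T_a\ln\Lambda$. □

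Table 2 compares this with the tight bound for rate-monotonic scheduling with distinct priorities, for integer $\Delta$ and arbitrarily many tasks (Liu and Layland 1973; Lehoczky 1990).

**Table 2** Guaranteed utilization for deadlines of $\Delta$ periods

| $\Delta$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Rate monotonic, $\Delta\ln(1+1/\Delta)$ | 0.693 | 0.811 | 0.863 | 0.893 |
| Theorem 9, $1-e^{-\Delta}$ | 0.632 | 0.865 | 0.950 | 0.982 |

### 6.2 Token buckets and non-preemptive scheduling

A *token-bucket* task may release any jobs whose total execution time in every closed interval of length $\ell$ is at most $C_i+U_i\ell$. For such tasks, (1) is replaced by the following condition (Liebeherr et al. 1996; Georgiadis et al. 1997):

$$\sum_{i:\,d_i\le t}\big(C_i+U_i(t-d_i)\big)\le t\qquad\forall t\ge0.\tag{8}$$

Lemma 1 holds with the same proof. Below, $C_{\max}=\max_iC_i$, and a scheduler is *online* if its decisions do not depend on future releases.

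**Theorem 10** *Let $U\le1$.*

*(a) For token-bucket tasks, Algorithm 1 gives $\sum_i\beta_iR_i\le e\cdot\mathrm{OPT}$.*

*(b) For non-preemptive sporadic tasks, replace $C(S)$ by $C(S)+C_{\max}$ in Line 4. The resulting $\sum_i\beta_iR_i$ is at most $3e$ times that of any online non-preemptive scheduler.*

*Proof* (a) Integrating (8) gives (3) with $2C_i$ in place of $C_i$. Apply Lemmas 3 and 4 to the parameters $(2C_i,U_i)$. Doubling every $C_i$ doubles $V$ and leaves the family of threshold sets unchanged, so the factor $2e$ becomes $e$.

(b) In the proof of Lemma 1, at most one lower-level job runs in $[t_0,f)$. The lemma therefore holds with numerator $C(H_k)+C_{\max}$.

Every online non-preemptive scheduler with finite WCRTs has $R_i\ge C_{\max}$ for all $i$, because a job may be released just after a longest job starts. Its WCRT vector is thus an RDA with all $d_i\ge C_{\max}$. Lemma 4 remains valid over these RDAs, since its perturbation preserves the lower bounds.

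For such an RDA, $x(C_{\max})=C_{\max}$. So in the proof of Lemma 3, level $k$ is empty unless $e^{k+\xi}\ge C_{\max}$. A nonempty level $k$ has an additional cost of at most $C_{\max}\,g(t_{k-1})$. As in (5), the expected additional cost is at most

$$C_{\max}\int_{C_{\max}}^\infty G(z/e)\,\frac{dz}z\le\int_0^\infty G(z/e)\,dz\le e\sum_i\beta_id_i.\qquad\square$$

## 7 Lower bounds for shared levels

The bounds in this section concern exact WCRTs and hold for every level assignment, however it is computed. They all use one family of systems.

Let $m$ be a large integer, $N=\lceil me^m\rceil$ and $v_i=i/N$. For $i=1,\dots,mN$, define

$$C_i=\frac1N,\qquad U_i=\int_{v_{i-1}}^{v_i}e^{-v}\,dv,\qquad\beta_i=\int_{v_{i-1}}^{v_i}\frac{e^{-v}}{1+v}\,dv.$$

Then $T_i=C_i/U_i$ lies in $[e^{v_{i-1}},e^{v_i}]$. Also $C(\Gamma)=m$ and $\Lambda=e^m$. Since $\beta_i\le U_i/(1+v_{i-1})$,

$$\sum_i\beta_i\le1,\qquad\sum_i\beta_iT_i\le\ln m+O(1).\tag{9}$$

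Constants in $O(\cdot)$ are absolute unless a subscript is shown. We first show that the phases of these tasks are evenly spread.

**Lemma 11** *Let $\varphi(z)$ be either $1-\{z+1/2\}$ or $\lceil z\rceil-z$. If $1\le t\le N$ and $0\le y\le\min\{m,\ln t\}$, then*

$$\sum_{i:\,v_i\le y}C_i\,\varphi(t/T_i)=\frac y2+O(1).$$

*Proof* Apart from at most one incomplete cell, the left side is a Riemann sum of mesh $1/N$ for $\int_0^y\varphi(te^{-v})\,dv$. The integrand has total variation $O(t)$, so the error is $O(1)$. Moreover,

$$\int_0^y\Big(\varphi(te^{-v})-\frac12\Big)dv=\int_{te^{-y}}^t\Big(\varphi(z)-\frac12\Big)\frac{dz}z.$$

The function $\varphi-1/2$ has a bounded antiderivative, and $te^{-y}\ge1$. Integration by parts shows that the last integral is $O(1)$. □

**Lemma 12** *For an absolute constant $A$, the vector $d_i=T_i/2+A$ is achievable. Hence $\mathrm{OPT}\le\frac12\ln m+O(1)$.*

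*Proof* For $t<A$, we have $\operatorname{dbf}(t)=0$. Otherwise let $s=t-A$ and $\varphi(z)=1-\{z+1/2\}$. Then

$$\operatorname{dbf}(t)=\sum_iC_i\Big\lfloor\frac s{T_i}+\frac12\Big\rfloor=sU+\sum_iC_i\Big(\varphi(s/T_i)-\frac12\Big).$$

*Case 1* $s>N$. The right side is at most $s-se^{-m}+m/2\le s$.

*Case 2* $s\le N$. In the last sum, the tasks with $v_i\le\ln s$ contribute $O(1)$ by Lemma 11. The tasks with $T_i>2s$ contribute at most zero. The remaining tasks satisfy $\ln s<v_i\le\ln(2s)+1/N$, so their total WCET is at most 1. Thus $\operatorname{dbf}(t)\le s+O(1)$.

A sufficiently large $A$ therefore gives (1). The bound on $\mathrm{OPT}$ follows from (9). □

Now fix any level assignment. Put $y_k=-\ln(1-U(H_k))$, so that $0=y_0<\dots<y_L=m$. The tasks outside $H_k$ have total utilization at most $e^{-y_k}$, and those with $v_i\le y_k$ have $T_i\le e^{y_k}$. Hence

$$C\big(\{\tau_i\notin H_k:v_i\le y_k\}\big)\le1.\tag{10}$$

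Release all tasks periodically from time 0, and let $F_k$ be the time at which all first jobs of level $k$ are complete. Any of these jobs may be queued last, so $R_i\ge F_k$ for every $\tau_i\in K_k$. Also $F_1\le\dots\le F_L\le N$, where the last inequality uses Lemma 1. Put $Z_k=F_ke^{-y_{k-1}}$.

**Lemma 13** $Z_k\ge y_k-\frac12y_{k-1}-O(\ln(2+y_k))$.

*Proof* Write $F=F_k$ and $\varphi(z)=\lceil z\rceil-z$. Every job of $H_{k-1}$ released before $F$ is complete at $F$. So

$$F\ge C(K_k)+\sum_{\tau_i\in H_{k-1}}\lceil F/T_i\rceil C_i.$$

Subtract $F\,U(H_{k-1})$ from both sides, and use $0\le\varphi\le1$ and (10). This gives

$$Z_k\ge\sum_{\tau_i\in H_k}C_i\varphi(F/T_i)\ge\sum_{i:\,v_i\le y_k}C_i\varphi(F/T_i)-1.$$

Let $\ell=\min\{y_k,(\ln F)_+\}$. By Lemma 11, the tasks with $v_i\le\ell$ contribute at least $\ell/2-O(1)$.

If $\ell<y_k$, then $F\le e^\ell$, and the tasks with $v_i>\ell$ have total utilization at most $e^{1-\ell}$. Since $\varphi(z)\ge1-z$ for $z>0$, the tasks with $\ell<v_i\le y_k$ contribute at least $y_k-\ell-O(1)$.

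In all cases, $Z_k\ge y_k-\ell/2-O(1)$. If $Z_k\ge y_k$, the lemma is immediate. Otherwise $\ell\le(\ln F)_+\le y_{k-1}+\ln(1+y_k)$, and the lemma follows. □

**Theorem 14** *Let $\alpha=\min_{b>1}(2b-1)/\ln b=4.311\ldots$ As $m\to\infty$, every level assignment of the above system satisfies the following.*

*(a) $\sum_i\beta_iR_i\ge(\alpha-o(1))\,\mathrm{OPT}$.*

*(b) Some task has $R_i\ge(\frac12-o(1))\,T_i\ln\Lambda$.*

*(c) If the tasks are token buckets with the same $C_i$ and $U_i$, then $\sum_i\beta_iR_i\ge(e-o(1))\,\mathrm{OPT}$.*

*Proof* (a) Identify $\tau_i$ with the interval $(v_{i-1},v_i]$. Under the measure $e^{-v}dv$, the set $\Gamma\setminus H_k$ has the same mass as $[y_k,m]$. Since $1/(1+v)$ is decreasing,

$$\beta(\Gamma\setminus H_k)\ge\int_{y_k}^m\frac{e^{-v}}{1+v}\,dv.$$

Put $F_0=0$. Summing by parts, applying this inequality, and summing by parts again gives

$$\sum_i\beta_iR_i\ge\sum_k(F_k-F_{k-1})\,\beta(\Gamma\setminus H_{k-1})\ge\sum_kZ_kI_k,\qquad I_k=\int_0^{y_k-y_{k-1}}\frac{e^{-s}\,ds}{1+y_{k-1}+s}.$$

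Fix $\varepsilon\in(0,1/2)$ and let $h=\ln(1/\varepsilon)$. By Lemma 13, we can choose $q$, depending only on $\varepsilon$, such that $\varepsilon q\ge\max\{24,1+h\}$ and

$$Z_k\ge(1-\varepsilon)\big(y_k-\tfrac12y_{k-1}\big)\ge y_k/4\qquad\text{whenever }y_k\ge q.\tag{11}$$

Assume $m\ge q$. We discard the levels with $y_k<q$, whose terms are non-negative. For the other levels there are three cases. In the first two, write $y=y_{k-1}$ and $b=y_k/y$.

*Case 1* $y\ge q$ and $y_k-y\ge h$. Then $I_k\ge(1-\varepsilon)/(1+y+h)\ge(1-\varepsilon)^2/y$. Hence

$$Z_kI_k\ge(1-\varepsilon)^3\big(b-\tfrac12\big)\ge(1-\varepsilon)^3\,\frac\alpha2\ln b.$$

*Case 2* $y\ge q$ and $y_k-y<h$. Then $I_k\ge\varepsilon(y_k-y)/(2y)$ and $Z_k\ge q/4$. Hence $Z_kI_k\ge3(b-1)\ge3\ln b$.

*Case 3* $y_{k-1}<q\le y_k$, which holds for exactly one $k$. If $y_k\ge q+1$, then $I_k\ge1/(2(q+2))$, and so $Z_kI_k\ge y_k/(8(q+2))\ge3\ln y_k-O_\varepsilon(1)$. If $y_k<q+1$, the bound $Z_kI_k\ge3\ln y_k-O_\varepsilon(1)$ is trivial.

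Since $\alpha/2<3$, the logarithms telescope to

$$\sum_i\beta_iR_i\ge(1-\varepsilon)^3\,\frac\alpha2\ln m-O_\varepsilon(1).$$

Lemma 12 now gives (a).

(b) Let $y=y_{L-1}$. The lowest level has utilization $e^{-y}-e^{-m}$, so it contains a task with $v_{i-1}\le y$. This task has $T_i\le e^{y+1/N}$. By Lemma 13, its WCRT is at least $e^y(m/2-O(\ln m))$. Finally, $m=\ln\Lambda$.

(c) The vector $d_i=T_i$ satisfies (8), so $\mathrm{OPT}\le\ln m+O(1)$ by (9). Let each task release $C_i$ at time 0, followed by arbitrarily small jobs at rate $U_i$. In the limit, the first jobs of level $k$ complete at $F_k=C(H_k)e^{y_{k-1}}$. By (10), $Z_k=C(H_k)\ge y_k-2$.

We may therefore repeat the proof of (a) with $Z_k\ge(1-\varepsilon)y_k$ in (11). Case 1 now gives $(1-\varepsilon)^3b\ge(1-\varepsilon)^3e\ln b$. The other cases are unchanged, and they suffice because $e<3$. □

By (c), the factor $e$ in Theorem 10(a) is best possible. By (b), the exponent in Theorem 9 cannot be improved by more than a factor of two asymptotically. Since $d_i=T_i$ is achievable, (b) also shows that the order $\log\Lambda$ in Theorem 8 is necessary.

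## 8 Related work

The closest work is that of Zhao and Zeng (2019), from which we take the objective, the use of virtual deadlines as design variables, and the scaled WCET. For one-shot jobs, ordering by scaled WCET is the rule of Smith (1956). Their algorithms build on Audsley (2001), keep constrained deadlines exactly, and search among distinct priority orders. Theorem 5 does not solve that constrained problem. To our knowledge, it is the first constant-factor comparison of fixed priorities with all schedulers for this objective at equal speed and arbitrary utilization.

Fixed priorities are usually compared with EDF through utilization bounds or speedup factors. Utilization bounds go back to Liu and Layland (1973). Lehoczky (1990) extends them to long deadlines, and Deppert et al. (2026) to release jitter. The exact speedup factor is about 1.763 for constrained deadlines (Davis et al. 2009) and 2 for arbitrary deadlines (Davis et al. 2015).

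Shared levels have been studied as a way to cope with a limited number of priorities (Katcher et al. 1995), and response time analysis is available for FIFO service within a level (Bimbard and George 2006). In networks, Liebeherr et al. (1996) give exact admission tests for static priorities and EDF. We claim no novelty for the model or for Lemma 1. Our contribution is to quantify what sharing achieves against an optimal scheduler.

Bini and Buttazzo (2009) describe the region of feasible EDF deadlines and give a convex subset of it. The RDAs form a convex superset, as a lower bound requires. Their role resembles that of the conservation laws for mean waiting times (Coffman and Mitrani 1980). Randomly shifted geometric intervals are a standard tool for min-sum problems (Chakrabarti et al. 1996; Goemans and Kleinberg 1998). Lemma 3 applies them to accumulated spare capacity, and its step from (4) to a non-increasing weight is Hardy's lemma.

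## 9 Conclusion

For sporadic tasks on one preemptive processor without hard deadlines, fixed priorities with shared FIFO levels come within a factor $2e$ of the best weighted average WCRT, and suitable levels can be found in polynomial time. With distinct priorities the worst-case factor is $\Theta(\log n)$. The constant for shared levels is exactly $e$ for token buckets. For sporadic tasks we have not determined it, and it lies between $4.311$ and $2e$. All results are worst-case guarantees, and we have not evaluated the algorithms experimentally.
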